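# Which Fusion Rules Isolate Drift? Minimax Tracking Error under Multimodal Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multimodal data stream, one modality may drift quickly while the others hardly move. Existing distribution-free guarantees charge the total drift to the total model size. This paper determines the smallest error that can be guaranteed at every time step, for every fusion rule on finite alphabets and for real-valued rules such as weighted logit fusion. If modality $j$ drifts at rate $\Delta_j$, this error is of order $(\sum_j D_j\Delta_j)^{1/2}$, up to the square root of a logarithm. Here $D_j$ is an explicit *exposed dimension*, computed from the fusion rule and the encoder dimensions. One learner attains this rate without knowing the drift, under arbitrary dependence between modalities. It follows that a rule isolates drift exactly when it satisfies a cancellation law. Additive logit fusion does, while majority voting and gating do not. In contrast, every rule isolates drift when the error is averaged over time. For linear heads with additive logits, we also give a polynomial-time algorithm.

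## 1 Introduction

A multimodal predictor encodes each input separately and then fuses the results. Its parts can age at very different speeds. A large image encoder may stay accurate for years, while a small text component becomes stale within days. Ideally, the learner would relearn the small component often and keep what it knows about the large one.

Pan et al. [1] put forward three goals for such a system: its error should stay bounded under persistent drift, vanish when the drift stops, and be protected from drift in a single modality. They analyze a controller for the learning rate and fusion weight under an assumed descent inequality for the error. This leaves open what any learner can achieve from samples. Classical theory gives a partial answer. For binary encoders with dimensions $d_m$ and drift rates $\Delta_m$, it yields error
$$\tilde O\Big(\sqrt{\textstyle\sum_m d_m\cdot\sum_m\Delta_m}\Big),\tag{1}$$
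which pairs the largest encoder with the fastest drift.

Three difficulties arise in improving (1). (1) **Hidden errors:** One modality can mask another, so an encoder that never changes may have errors that appear only after a different modality drifts. (2) **Non-identifiability:** Errors in two encoders can cancel on old data and stop cancelling when the inputs are paired differently. (3) **Several unknown time scales:** A window long enough to learn one encoder may be far too long for another.

Our contributions are as follows.

**A Minimax Rate for Each Fusion Rule:** We show that the optimal error at a given time is $\tilde\Theta(\sqrt{\sum_j D_j\Delta_j})$ (Theorems 1 and 2). The upper bound allows label noise, drifting input distributions and unknown drift. It needs no identifiability or persistent excitation.

**A Characterization of Drift Isolation:** We identify exactly the rules for which each modality pays only for its own dimension. Among Boolean rules, these are parity and its negation (Corollary 2).

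**A Separation between Stability and Average Error:** The optimal long-run average error is $\tilde\Theta(\sqrt{\sum_j d_j\Delta_j})$, regardless of the rule (Theorem 3). For a rule that does not isolate drift, the average can be tiny while every learner suffers bursts of constant error.

## 2 Related Work

**Learning under Concept Drift:** For a class of VC dimension $d$ and drift rate $\Delta$, the optimal noise-free error is of order $\sqrt{d\Delta}$ [2, 3, 4]. Hanneke, Kanade and Yang [5] and Mazzetto and Upfal [6] adapt to unknown drift. Ma et al. [7] obtain the same statistical rate, up to logarithms, under Massart noise, and study efficient algorithms. These results use one complexity parameter and one measure of drift, which leads to (1). Bartlett, Ben-David and Kulkarni [8] study general restrictions on how a concept may change. To our knowledge, the dependence of the optimal error on the fusion rule has not been determined before.

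**Components with Different Time Scales:** Fan and Zhang [9] estimate varying coefficients of different smoothness in two steps. Van de Geer and Muro [10] treat additive models with components of different smoothness. Fitting components on separate scales is thus a known idea. Those analyses assume a nondegenerate design that separates the components, which we do not. In adaptive control, Anderson [11] showed that particular schemes burst when excitation is lacking. Our lower bound applies to all learners.

**Techniques:** Our cancellation law is the *term condition* of universal algebra [12], applied to a single operation. The proofs use Haussler's covering bound [13], offset symmetrization [14], a form of Lepski's method [15], and exponential weights over switching experts [16, 17]. The lower bound gradually moves probability onto shattered points, in the spirit of the single-modality lower bounds [2, 3].

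## 3 Preliminary and Problem Formulation

**Multimodal Learning Model:** Each modality $m\in[M]$ has an input space $\mathcal X_m$, an output set $A_m\subseteq[-1,1]$, and a class $\mathcal H_m$ of encoders $\mathcal X_m\to A_m$. A fusion rule is a map $\phi:\prod_m A_m\to[0,1]$. The learner knows $\phi$ and the classes. It receives independent samples $(X_t,Y_t)$ with $X_t\sim P_t$, $Y_t\in[0,1]$, and
$$\mathbb E[Y_t\mid X_t=x]=f_t(x):=\phi\big(h_t^1(x^1),\dots,h_t^M(x^M)\big).$$
The joint distributions $P_t$ and the encoders $h_t^m$ are unknown and fixed in advance. We make the usual measurability assumptions.

**Loss and Error Measures:** Write $\|\cdot\|_t$ for the $L_2(P_t)$ norm. From the samples before time $T$, the learner outputs $\hat f_T$. Its error is $e_T=\|\hat f_T-f_T\|_T^2$. For Boolean $\phi$, rounding $\hat f_T$ gives a classifier that disagrees with $f_T$ with probability at most $4e_T$. Throughout, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\phi$, and hence may depend on $M$.

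**Exposed Dimension:** Let $a^{j\leftarrow b}$ be the vector $a$ with coordinate $j$ replaced by $b\in A_j$. For $j\notin S\subseteq[M]$, we say that $j$ *exposes* $S$ if there are $a,a'$ agreeing outside $S$, and a value $b$, such that
$$\phi(a)=\phi(a')\quad\text{but}\quad\phi(a^{j\leftarrow b})\ne\phi(a'^{\,j\leftarrow b}).\tag{2}$$
In words, a difference within $S$ is invisible in the label until modality $j$ changes. Given encoder dimensions $d_1,\dots,d_M$, define
$$D_j=\max\Big\{d_j,\ \max_{S:\ j\text{ exposes }S}\ \min_{i\in S}d_i\Big\},$$
where an empty maximum is zero. Number the modalities so that $D_1\ge\dots\ge D_M$. Then $D_1=d:=\max_m d_m$.

**Admissible Scales:** Fix a confidence parameter $\delta\in(0,1/2]$. For a *scale* $n\in\{2,4,8,\dots\}$, put
$$\varepsilon_n=\frac{\log(n/\delta)}{n},\qquad N_k=(M+2)nD_k.$$
Let $P_t^{[k]}$ be the marginal of the first $k$ modalities. The scale $n$ is *admissible at time $T$* if $N_1<T$ and, for every $k$ and all $s,t\in[T-N_1,T]$ with $|s-t|\le N_k$,
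$$\mathrm{TV}\big(P_s^{[k]},P_t^{[k]}\big)\le\varepsilon_n,\qquad \|h_s^k-h_t^k\|_t^2\le\varepsilon_n.\tag{3}$$
Thus modality $k$ needs to be stable only for about $nD_k$ steps at a time. Since $\varepsilon_n$ decreases in $n$, every scale below an admissible one is admissible.

**Proposed Algorithm:** A *prefix* is a tuple $g\in\mathcal H_1\times\dots\times\mathcal H_k$. We compare prefixes through
$$\psi_{g,g'}(x)=\sup_{b\in A_{k+1}\times\dots\times A_M}\big|\phi(g(x),b)-\phi(g'(x),b)\big|.$$
This function depends only on the first $k$ inputs and satisfies the triangle inequality pointwise. Algorithm 1 in Appendix A passes through $M$ windows, from long and old to short and recent. After window $k$, it keeps a list $\mathcal L_k$ of well-separated prefixes that fit the data. Algorithm 2 chooses the scale.

## 4 Main Results

### 4.1 Axioms

**Axiom 1 (Modality-Specific Drift)** For every $U\subseteq[M]$, the law of $(X_t^m,h_t^m(X_t^m))_{m\in U}$ changes by at most $\sum_{m\in U}\Delta_m$ in total variation from time $t$ to $t+1$.

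This holds if each step changes the input or encoder output of modality $m$ on at most a $\Delta_m$ fraction of the population.

**Axiom 2 (Encoder Capacity)** Each $h_t^m$ belongs to $\mathcal H_m$, and $\mathcal H_m$ has pseudo-dimension at most $d_m$, where $d_m\ge2$ is an integer.

We call $\mathcal H_m$ *full* if it realizes every pattern in $A_m^{d_m}$ on some $d_m$ inputs. Fullness is used only for lower bounds. Every binary class of VC dimension $d_m$ is full.

**Axiom 3 (Regular Fusion)** The rule $\phi$ depends on every argument and is $\Lambda$-Lipschitz in the $\ell_1$ norm. There is $\kappa\ge1$ such that, whenever $j\notin S$ does not expose $S$,
$$|\phi(a^{j\leftarrow b})-\phi(a'^{\,j\leftarrow b})|\le\kappa\,|\phi(a)-\phi(a')|\tag{4}$$
for all $b\in A_j$ and all $a,a'$ agreeing outside $S$.

Every rule on finite alphabets satisfies this axiom once unused arguments are deleted: take $1/\kappa$ to be the smallest gap between values of $\phi$. Section 5 gives real-valued examples. Axioms 2 and 3 are assumed from now on.

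### 4.2 Bounding the Ambiguity Left by Old Data

**Lemma 1 (Low-Dimensional Ambiguity)** Fix $k<M$, a time $t$, a scale $n$, and $\tau\ge1/n$. Consider the prefixes $g$ of length $k$ for which some $q\in\mathcal H_{k+1}\times\dots\times\mathcal H_M$ satisfies $\|\phi(g,q)-f_t\|_t^2\le\tau$. They can be partitioned into $\exp(O(D_{k+1}\log n))$ cells so that $\|\psi_{g,g'}\|_t^2=O(\tau)$ within each cell.

Old data need not identify the first $k$ encoders. Lemma 1 says that the remaining ambiguity has dimension about $D_{k+1}$, however large those encoders are. The next, shorter window is long enough to learn a class of that dimension.

**Lemma 2 (Short and Accurate Lists)** If $n$ is admissible at $T$, then with probability at least $1-\delta/(2n)$, Algorithm 1 satisfies, for every $k<M$,
$$\log|\mathcal L_k|=O(D_{k+1}\log n),\qquad \min_{g\in\mathcal L_k}\big\|\psi_{g,\,(h_T^1,\dots,h_T^k)}\big\|_T^2=O(\varepsilon_n),$$
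and its output $\hat f^{(n)}$ satisfies $\|\hat f^{(n)}-f_T\|_T^2=O(\varepsilon_n)$.

### 4.3 Stability and Convergence under Unknown Drift

**Theorem 1 (Error at Every Time)** For every stream and every $T$, with probability at least $1-\delta$, Algorithm 2 has $e_T=O(\varepsilon_n)$ for every scale $n$ admissible at $T$.

The algorithm receives no information about the drift, and the drift may vary over time.

**Corollary 1 (Ultimate Bound and Recovery)** Assume Axiom 1 with $R:=\sum_jD_j\Delta_j\le1$. For each $T$, with probability at least $1-\delta$,
$$e_T=O\left(\sqrt{R\log\frac1{R\delta}}+\frac{d\log(T/\delta)}{T}\right).$$
If instead the stream is stationary from time $T_0$ on, with arbitrary drift before it, then for each $T>T_0$, with the same probability,
$$e_T=O\left(\frac{d\log((T-T_0)/\delta)}{T-T_0}\right).$$

### 4.4 Optimality and Isolation of Drift

**Theorem 2 (Matching Lower Bound)** Suppose the classes are full. For all drift rates, every $T$ and every learner, there is a stream satisfying Axiom 1 on which
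$$\mathbb E\,e_T=\Omega\big(\min\{1,\sqrt R\}\big).$$
This holds with noise-free labels, even if the learner knows every $P_t$.

Taking $\delta=R$ in Corollary 1 shows that, for $0<R\le1/2$ and large $T$, the minimax expected error lies between $\Omega(\sqrt R)$ and $O(\sqrt{R\log(1/R)})$. We therefore say that $\phi$ *isolates drift* if $D_j=d_j$ for all $j$ and all choices of dimensions.

**Corollary 2 (Isolation Dichotomy)**

(i) A rule isolates drift if and only if (2) never occurs. Otherwise, there is a modality $j$ with the following property. If the classes are full, $d_j=2$, all other dimensions equal $d$, and only modality $j$ drifts, then the minimax error is $\Omega(\min\{1,\sqrt{d\Delta_j}\})$.

(ii) For $\phi:\{0,1\}^M\to\{0,1\}$, $D_j$ is the largest $d_i$ such that $i=j$ or $a_i$ and $a_j$ share a monomial in the multilinear polynomial of $\phi$ over $\mathbb F_2$. In particular, only parity and its negation isolate drift.

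### 4.5 Average Error and Efficient Adaptation

**Theorem 3 (Every Rule Isolates Drift on Average)** There is a learner, not given the drift rates, such that under Axiom 1 with $r:=\sum_jd_j\Delta_j\in(0,1/2]$,
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,e_t=O\big(\sqrt{r\log(1/r)}\big).$$
For full classes, every learner has a stream satisfying Axiom 1 on which this quantity is $\Omega(\sqrt r)$.

Take $\Delta_j=1/d$ in Corollary 2(i). The average error can then be made $\tilde O(d^{-1/2})$, while no learner can guarantee less than constant error at a given time. Hence a small average error, as delivered by a regret bound, cannot in general be converted into a small bound at every time.

**Proposition 1 (Polynomial Time for Linear Heads)** Let $\mathcal X_m$ be the unit ball of $\mathbb R^{d_m}$, let $\mathcal H_m=\{\langle\theta,\cdot\rangle:\|\theta\|_2\le1\}$, and let $\phi(a)=\sigma(\sum_ma_m)$, where $\sigma$ is the logistic function. Then $D_m=d_m$, and the guarantee of Theorem 1 can be attained with polynomially many arithmetic operations.

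## 5 Examples

**Example 1 (Additive Logits):** Let $\phi(a)=\sigma(\sum_m a_m)$. Replacing a shared coordinate preserves the difference between two logits, and $\sigma'$ is bounded above and away from zero on $[-M,M]$. So (4) holds for all $j\notin S$, and the rule isolates drift for arbitrary encoder classes. With a static encoder of dimension $d$ and a small encoder drifting at rate $\Delta$, the ultimate error is $\tilde O(\sqrt\Delta)$, independently of $d$.

**Example 2 (Hard Decisions):** For AND, OR and the majority of three, every pair of variables shares a monomial. Thus $D_j=d$ for all $j$, and (1) is optimal up to logarithms.

**Example 3 (A Drifting Fusion Weight):** Consider the architecture $\sigma(\alpha a_1+(1-\alpha)a_2)$ of [1], with $a_1,a_2\in[-1,1]$. Suppose the ideal weight $\alpha$ is itself a drifting function of context. Treat it as a modality $0$ of dimension $d_0\le\min(d_1,d_2)$.

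Changing $a_1$ preserves the logit difference caused by $a_2$, and conversely, so (4) holds for these pairs. Each encoder exposes the weight, because $\alpha$ is invisible when $a_1=a_2$. Hence $D_1=d_1$ and $D_2=d_2$. The value of $D_0$ depends on the range of $\alpha$:

- If $\alpha$ ranges over $[0,1]$, it can hide either encoder. Then $D_0=\max(d_1,d_2)$.
- If $\alpha$ ranges over $[\alpha_0,1-\alpha_0]$ with $0<\alpha_0<1/2$, then (4) holds for $j=0$ and $S=\{1\}$ or $\{2\}$. The pair $\{1,2\}$ is still exposed, since its errors can cancel at one weight and not at another. Then $D_0=\min(d_1,d_2)$.

## 6 Conclusion

The cost of drift in a modality is set by the dimension that this modality can expose. This quantity determines the best error attainable at every time, up to the square root of a logarithm, and one learner attains it without knowing the drift. Average error does not detect exposure. Appendix C discusses limitations.

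# Appendices

## A Proposed Algorithm

The positive constants $\lambda_k,\beta_k,\beta_0$ depend only on $\phi$ and are chosen in the proofs.

### A.1 Fitting at One Scale

Let $W_1,\dots,W_M$ be consecutive time windows with $|W_k|=nD_k$, the last ending at $T-2n-1$. Then $W_k\subseteq[T-N_k,T]$.

For each $j>k$, cut $W_k$ into consecutive pieces of length $nD_j$, the last possibly shorter. A *completion* $q$ on $W_k$ chooses encoders $q_t^j\in\mathcal H_j$, for all $j>k$, that are constant on these pieces. Put $F_{g,q}(t,x)=\phi(g(x),q_t(x))$. Let $\hat P$ denote the empirical average over the current window.

**Algorithm 1.** Let $\mathcal L_0$ contain only the empty prefix. For $k=1,\dots,M$, on window $W_k$:

1. For $g\in\mathcal L_{k-1}\times\mathcal H_k$, set $\hat L(g)=\inf_q\hat P(F_{g,q}-Y)^2$.
2. Call $g$ a *survivor* if $\hat L(g)\le\inf_{g'}\hat L(g')+\lambda_k\varepsilon_n$.
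3. If $k<M$, let $\mathcal L_k$ be a maximal set of survivors with $\hat P\psi_{g,g'}^2>\beta_k\varepsilon_n$ for all distinct $g,g'$.
4. If $k=M$, output $\hat f^{(n)}=\phi(g)$ for any survivor $g$.

Each list is finite, because the sample is finite, encoder values are bounded, and $\phi$ is Lipschitz.

### A.2 Choosing the Scale

**Algorithm 2.** Start with $\hat f\equiv0$. Visit the scales with $(M+2)nd<T$ in decreasing order. At scale $n$, run Algorithm 1, and replace $\hat f$ by $\hat f^{(n)}$ if
$$\frac1n\sum_{t=T-2n}^{T-n-1}\big(\hat f(X_t)-\hat f^{(n)}(X_t)\big)^2>\beta_0\varepsilon_n.$$
Output the final $\hat f$.

## B Proofs

### B.1 Covering and Deviation Bounds

By [13], a class of $[0,1]$-valued functions of pseudo-dimension $p$ has, for every probability measure $Q$, a $\xi$-cover in $L_1(Q)$ consisting of at most $e(p+1)(2e/\xi)^p$ of its members. After rescaling, $\mathcal H_m$ has $1/n$-covers of size $\exp(O(d_m\log n))$.

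For a window $W$ and a function $u(t,x,y)$, write $\bar Pu=\mathbb E\hat Pu$. We prove the next bound because our samples are not identically distributed.

**Lemma 3** Let $\mathcal G$ be a class of $[-1,1]$-valued functions that, for every sample, has a $\xi$-cover in $L_1(\hat P)$ by at most $e^H$ such functions. For $\eta\in(0,1/2]$, with probability at least $1-\delta'$, all $u\in\mathcal G$ satisfy
$$|\hat Pu-\bar Pu|\le\eta(\hat Pu^2+\bar Pu^2)+4\xi+\frac{H+\log(2/\delta')}{\eta|W|}.$$

*Proof.* Write $u_t=u(t,X_t,Y_t)$ and
$$\Xi=\sup_u\sum_{t\in W}\big[u_t-\mathbb Eu_t-\eta(u_t^2+\mathbb Eu_t^2)\big].$$
Let $u'_t$ be the values on an independent copy of the sample, and let $\chi_t$ be independent random signs. Jensen's inequality, swapping the two copies at each time, and Cauchy–Schwarz give
$$\mathbb Ee^{\eta\Xi}\le\mathbb E\exp\Big(\eta\sup_u\sum_t\big[\chi_t(u_t-u_t')-\eta(u_t^2+u_t'^2)\big]\Big)\le\mathbb E\exp\Big(2\eta\sup_u\sum_t[\chi_tu_t-\eta u_t^2]\Big).$$
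Condition on the sample. Passing to the cover loses at most $2|W|\xi$ in the last supremum. Each cover element contributes at most $1$ to the expectation, since $\mathbb E_\chi e^{2\eta\chi_tu_t}\le e^{2\eta^2u_t^2}$. Thus $\mathbb Ee^{\eta\Xi}\le e^{H+4\eta|W|\xi}$. Apply Markov's inequality, and repeat for $-\mathcal G$. ∎

Fix a scale $n$ and write $\varepsilon=\varepsilon_n\ge1/n$. For $|W|\ge n$, call a class *small on $W$* if it is bounded by $O(1)$ and always has an $O(1/n)$-cover in $L_1(\hat P)$ of log-size $O(|W|\log n/n)$. For any prescribed constant $C$, each of the following holds uniformly with probability at least $1-\delta/(Cn)$.

For a small class of nonnegative functions,
$$\hat Pu\le2\bar Pu+O(\varepsilon),\qquad\bar Pu\le2\hat Pu+O(\varepsilon).\tag{5}$$
To see this, rescale to $[0,1]$, use $u^2\le u$, and take $\eta=1/3$.

For a small class of $[0,1]$-valued predictors $F$, put $\mathcal E(F)=\bar P(F-f_t)^2$ and $\hat{\mathcal E}(F)=\hat Pu$, where $u=(F-Y)^2-(f_t-Y)^2$. Then
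$$|\hat{\mathcal E}(F)-\mathcal E(F)|\le\tfrac12\mathcal E(F)+O(\varepsilon).\tag{6}$$
Indeed, $\bar Pu=\mathcal E(F)$ and $u^2\le4(F-f_t)^2$. By (5), $\hat Pu^2+\bar Pu^2\le12\mathcal E(F)+O(\varepsilon)$. Now take $\eta=1/24$.

### B.2 Proof for Lemma 1

Let $B=\{i:d_i>D_{k+1}\}$. For $j>k$ we have $d_j\le D_j\le D_{k+1}$, so $j\notin B$. Also, $j$ does not expose $B$, since otherwise $D_j\ge\min_{i\in B}d_i>D_{k+1}$.

Suppose $a,a''$ agree outside $B$. Replacing coordinates $k+1,\dots,M$ one at a time and applying (4) gives
$$\sup_b|\phi(a_{[k]},b)-\phi(a''_{[k]},b)|\le\kappa^M|\phi(a)-\phi(a'')|.$$
For arbitrary $a,a'$, let $a''$ equal $a'$ on $B$ and $a$ elsewhere. The Lipschitz property then gives
$$\sup_b|\phi(a_{[k]},b)-\phi(a'_{[k]},b)|\le\kappa^M|\phi(a)-\phi(a')|+2\kappa^M\Lambda\sum_{i\notin B}|a_i-a_i'|.\tag{7}$$

For each $i\notin B$, fix a $1/n$-cover of $\mathcal H_i$ in $L_1(P_t)$. For each prefix $g$ in the statement, fix a witness $q$. Assign $g$ to the cell specified by the nearest cover elements of the coordinates $i\notin B$ of $(g,q)$. These coordinates have $d_i\le D_{k+1}$, so there are $\exp(O(D_{k+1}\log n))$ cells.

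Let $(g,q)$ and $(g',q')$ share a cell. Their fused predictions are within $2\sqrt\tau$ in $\|\cdot\|_t$. Their coordinates outside $B$ are within $2/n$ in $L_1(P_t)$, and so have squared $L_2$ distance at most $4/n\le4\tau$. Applying (7) pointwise and taking norms gives $\|\psi_{g,g'}\|_t^2=O(\tau)$. ∎

### B.3 Proof for Lemma 2

We use induction on $k$. Both claims are trivial for $\mathcal L_0$. Condition on the data before $W_k$, and assume the claims for $\mathcal L_{k-1}$. By (3), the mean of any $\psi^2$ for prefixes of length $k$ changes by at most $\varepsilon$ between any two of $P_T$, $\bar P$, and $P_t$ with $t\in W_k$.

**Step 1: The classes are small.** Cover $\mathcal H_k$ on $W_k$. For $j>k$, cover $\mathcal H_j$ on each of its at most $2D_k/D_j$ pieces. Since $d_j\le D_j$ for every $j$, the total log-size, including the choice from the list, is
$$\log|\mathcal L_{k-1}|+O(D_k\log n)=O(D_k\log n).$$
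By the Lipschitz property, $\{F_{g,q}\}$ and $\{\psi_{g,g'}^2\}$, with $g,g'\in\mathcal L_{k-1}\times\mathcal H_k$, are small on $W_k$. Assume (6) for the first class and (5) for the second. This fails with probability at most $\delta/(2Mn)$.

**Step 2: An accurate prefix survives.** Append $h_T^k$ to the accurate member of $\mathcal L_{k-1}$ to obtain $g^*$. Write $h^*=(h_T^1,\dots,h_T^k)$. Appending the same encoder to two prefixes cannot increase $\psi$, so $\|\psi_{g^*,h^*}\|_T^2=O(\varepsilon)$.

Let $q^*$ use, on each piece, the true encoder at the first time of that piece. Pointwise,
$$|F_{g^*,q^*}(t,\cdot)-f_t|\le\psi_{g^*,h^*}+\Lambda\sum_{i\le k}|h_T^i-h_t^i|+\Lambda\sum_{j>k}|q_t^{*j}-h_t^j|.$$
For $i\le k$ we have $T-t\le N_k\le N_i$, and the pieces for modality $j$ have length at most $N_j$. Hence (3) gives $\mathcal E(F_{g^*,q^*})=O(\varepsilon)$.

By (6), $\hat{\mathcal E}(F_{g^*,q^*})\le O(\varepsilon)$, while every candidate has $\hat{\mathcal E}\ge-O(\varepsilon)$. So $g^*$ survives if $\lambda_k$ is a large enough constant. With this $\lambda_k$ fixed, (6) gives a constant $C_k\ge1$ such that every survivor $g$ has a completion $q(g)$ with
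$$\mathcal E(F_{g,q(g)})\le C_k\varepsilon.\tag{8}$$

**Step 3: The new list is short.** Let $k<M$. By (8) and Markov's inequality, each $g\in\mathcal L_k$ satisfies
$$\|F_{g,q(g)}(t,\cdot)-f_t\|_t^2\le2C_k\varepsilon$$
for at least half of the times $t\in W_k$. Some single time $t$ therefore works for at least half of $\mathcal L_k$.

Apply Lemma 1 at this time with $\tau=2C_k\varepsilon$. Two of these prefixes in the same cell have $\|\psi_{g,g'}\|_t^2=O(\varepsilon)$. By (3) and (5), they also have $\hat P\psi_{g,g'}^2=O(\varepsilon)$. The constant here does not depend on $\beta_k$, so we choose $\beta_k$ larger than it. Each cell then contains at most one list member. Hence $|\mathcal L_k|\le2\exp(O(D_{k+1}\log n))$.

**Step 4: The new list is accurate.** By maximality, some $g\in\mathcal L_k$ has $\hat P\psi_{g,g^*}^2\le\beta_k\varepsilon$. Then (5), (3) and the triangle inequality give $\|\psi_{g,h^*}\|_T^2=O(\varepsilon)$. This closes the induction.

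For $k=M$, (8) gives a time $t\in W_M$ with $\|\hat f^{(n)}-f_t\|_t^2=O(\varepsilon)$. By (3), $\|f_t-f_T\|_t^2=O(\varepsilon)$ and $\mathrm{TV}(P_t,P_T)\le\varepsilon$. Thus $\|\hat f^{(n)}-f_T\|_T^2=O(\varepsilon)$. A union bound over the $M$ stages finishes the proof. ∎

### B.4 Proof for Theorem 1 and Corollary 1

Consider the step of Algorithm 2 at an admissible scale $n$. Both the current $\hat f$ and $\hat f^{(n)}$ depend only on samples before $T-2n$. Let $\hat s$ be the test statistic and $s=\|\hat f-\hat f^{(n)}\|_T^2$. By Lemma 2, (5) for a single function, and (3), there are constants $C',C''$ such that, with probability at least $1-\delta/n$,
$$\|\hat f^{(n)}-f_T\|_T^2\le C'\varepsilon_n,\qquad\hat s\le2s+C''\varepsilon_n,\qquad s\le2\hat s+C''\varepsilon_n.$$
The failure probabilities sum to at most $\delta$. Set $\beta_0=8C'+C''$.

If $\hat f$ is kept, then $s=O(\varepsilon_n)$, so its error is $O(\varepsilon_n)$. If it is replaced, then $s>4C'\varepsilon_n$. By the triangle inequality its error exceeded $C'\varepsilon_n$, so the replacement lowers the error.

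Thus a step at an admissible scale $n$ leaves error $O(\varepsilon_n)$ and never increases the error. All later steps are also at admissible scales. This proves Theorem 1.

Now assume Axiom 1. Applying it to the event $\{(x,a):a\ne h_s^k(x)\}$ gives $P_t(h_s^k\ne h_t^k)\le|s-t|\Delta_k$. Also, $D_k\sum_{i\le k}\Delta_i\le R$. Hence $n$ is admissible whenever
$$(M+2)nd<T\quad\text{and}\quad4(M+2)n^2R\le\log(n/\delta).$$
If $n=2$ fails either condition, the claimed bound follows from $e_T\le1$. Otherwise, take the largest scale $n$ satisfying both.

- If $2n$ fails the first condition, then $\varepsilon_n=O(d\log(T/\delta)/T)$.
- If $2n$ fails the second, then $\varepsilon_n^2=O(R\log(n/\delta))$. The second condition at $n$ gives $n\le1/(R\delta)$, so $\log(n/\delta)\le2\log(1/(R\delta))$.

This proves the first bound. For the second, every scale with $(M+2)nd\le T-T_0$ is admissible. ∎

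### B.5 Proof for Theorem 2 and Corollary 2

Assume $R>0$ and choose $j$ with $D_j\Delta_j\ge R/M$. Let $z_1^m,\dots,z_{d_m}^m$ witness the fullness of $\mathcal H_m$. The stream depends on a uniformly random vector $\omega\in\{0,1\}^D$, with $D$ specified below. Each sample draws a uniform index $Z\in[D]$ and, independently, is *active* with probability $p_t$. Labels are $Y_t=f_t(X_t)$.

**Case 1: $D_j>d_j$.** Take $S,a,a',b$ as in (2) with $\min_{i\in S}d_i=D_j$, and let $D=D_j$.

- For $i\in S$, set $X^i=z_Z^i$. Let $h^i(z_l^i)$ be $a_i$ if $\omega_l=0$ and $a_i'$ otherwise.
- For modality $j$, use input $z_1^j$, with encoder value $a_j$, on inactive samples. Use $z_2^j$, with value $b$, on active samples.
- Every other modality $i$ has a constant input with value $a_i$.

**Case 2: $D_j=d_j$.** Take $a,b$ with $\phi(a)\ne\phi(a^{j\leftarrow b})$, and let $D=d_j-1\ge D_j/2$. Every modality $i\ne j$ has a constant input with value $a_i$. Inactive samples use $z_{d_j}^j$, with value $a_j$. Active samples use $z_Z^j$, with value $a_j$ or $b$ according to $\omega_Z$.

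In both cases, the inputs and the inactive labels do not depend on $\omega$. An active label takes one of two values according to $\omega_Z$. These values are at a distance $\zeta>0$ that depends only on $\phi$, since we may fix one witness for each of the finitely many pairs $(j,S)$. Axiom 1 holds if $|p_{t+1}-p_t|\le\Delta_j$.

Set
$$\Delta=\min\{\Delta_j,1/D\},\qquad N=\lfloor\sqrt{D/\Delta}\rfloor,\qquad p_t=\Delta\min\{N,(t-T+N)_+\}.$$
Then $\frac12\sqrt{D\Delta}\le p_T\le1$ and $\sum_{t<T}p_t\le\Delta N^2/2\le D/2$. So each index $l$ has probability at least $1/2$ of not appearing in an active sample before $T$. On that event $\omega_l$ is still uniform, and any prediction at the corresponding active input has expected squared error at least $\zeta^2/4$. Therefore
$$\mathbb E\,e_T\ge p_T\zeta^2/8=\Omega(\min\{1,\sqrt R\}).$$
Some fixed $\omega$ attains this bound, which proves Theorem 2.

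For Corollary 2(i), if (2) never occurs, then $D_j=d_j$ by definition. If $j$ exposes some $S$, the stated dimensions give $D_j=d$, and Theorem 2 applies.

For (ii), let $\partial_j\phi(a)=\phi(a^{j\leftarrow0})\oplus\phi(a^{j\leftarrow1})$. For $a,a'$ agreeing outside $S\not\ni j$, we have $\partial_j\phi(a)\ne\partial_j\phi(a')$ exactly when their $\phi$-values agree for one setting of coordinate $j$ and differ for the other. So $j$ exposes $S$ exactly when $\partial_j\phi$ depends on some $i\in S$. This happens exactly when a monomial of $\phi$ contains both $a_i$ and $a_j$. In that case $j$ also exposes $\{i\}$, which gives the formula. ∎

### B.6 Proof for Theorem 3

**Upper bound.** For each scale $n$ and modality $m$, cut time into blocks of length $nd_m$. At the start of a block, construct a $1/n$-cover of $\mathcal H_m$ in the empirical $L_1$ norm of the previous block. Pad it to a fixed length $\exp(O(d_m\log n))$. Use an arbitrary list in the first block.

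An *expert* consists of a scale and one list index for each modality and block. It predicts by fusing the indexed encoders. The prior chooses scale $n$ with probability $1/n$, and then chooses all indices independently and uniformly.

The learner is the exponentially weighted average with learning rate $1/2$. Squared loss on $[0,1]$ is $1/2$-exp-concave. Hence, if a set of experts with prior mass $\pi$ makes identical predictions up to time $T$, the learner's cumulative loss exceeds theirs by at most $2\log(1/\pi)$ [17, Section 3.3]. Against any expert of scale $n$, this regret is at most
$$2\log n+\sum_m\Big(\frac T{nd_m}+1\Big)O(d_m\log n)=O\big((T/n+d)\log n\big).$$

Compare with the expert that, in a block starting at time $s$, chooses the cover element $g$ nearest to $h_s^m$. This choice depends only on earlier samples. The class $\{(g-h_s^m)^2:g\in\mathcal H_m\}$ is small on the previous block. Apply (5) with $\delta=1/2$. Its failure event contributes $O(1/n)$ in expectation. Together with Axiom 1, this gives, for all $t$ in any block after the first,
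$$\mathbb E\|g-h_t^m\|_t^2=O\big(\log n/n+nd_m\Delta_m\big).$$
For a predictor determined by the past, the expected excess squared loss over $f_t$ equals its expected error. By the Lipschitz property and the regret bound, the learner's long-run average error is $O(\log n/n+nr)$ for every scale $n$. Take $n\asymp\sqrt{\log(1/r)/r}$.

**Lower bound.** Choose $j$ with $d_j\Delta_j\ge r/M$ and use the construction in Case 2 of B.5. Let $p_t$ rise from $0$ to $N\Delta$ and fall back repeatedly, in steps of $\Delta$. Redraw $\omega$ whenever $p_t=0$. This changes the encoder only on inputs of probability zero, so Axiom 1 still holds.

At step $i$ of each ascent, the argument of B.5 gives expected error at least $i\Delta\zeta^2/8$. The average over a period is $\Omega(N\Delta)=\Omega(\sqrt r)$. We may assume that predictions lie in $[0,1]$. The reverse Fatou lemma then gives a fixed sequence of vectors $\omega$ with the claimed limit superior. ∎

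### B.7 Proof for Proposition 1

Example 1 gives $D_m=d_m$. We keep Algorithm 2, so it suffices to obtain the output guarantee of Lemma 2 efficiently at an admissible scale. At other scales, an infeasible program below may return an arbitrary predictor.

Identify encoders with their parameter vectors, and let $\theta_T^{[k]}$ be the true prefix at time $T$. We replace $\mathcal L_k$ by an affine subspace $\mathcal A_k$ with two properties:

- $\dim\mathcal A_k=O(d_{k+1})$.
- Some $g\in\mathcal A_k$ has $\|g\|_2\le\rho_k$ and $\|\langle g-\theta_T^{[k]},\cdot\rangle\|_T^2=O(\varepsilon)$, where $\rho_k$ is a known constant.

Start from the zero-dimensional space with $\rho_0=0$.

**Fitting.** On $W_k$, let $z_{g,q}(t,x)$ be the logit of $(g,q)$. As $g$ ranges over the linear span of $\mathcal A_{k-1}\times\mathbb R^{d_k}$, and $q$ over completions without norm constraints, these logits form a vector space of dimension $O(d_k)$. Once clipped to any bounded interval, they have pseudo-dimension $O(d_k)$ and are small on $W_k$.

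Minimize the empirical logistic loss $\log(1+e^z)-Yz$ to accuracy $\varepsilon$, subject to
$$g\in\mathcal A_{k-1}\times\mathbb R^{d_k},\qquad\|g\|_2\le\rho_{k-1}+1,\qquad\|q_t^j\|_2\le1.$$
This is a convex program. Call its solution $(\hat g,\hat q)$. The pair $(g^*,q^*)$ constructed as in Step 2 of B.3 is feasible and has mean squared logit error $O(\varepsilon)$.

On bounded logits, the loss is Lipschitz, and its expected excess is within constant factors of the squared logit error. The proof of (6), with a smaller constant $\eta$, therefore shows that $(\hat g,\hat q)$ also has mean squared logit error $O(\varepsilon)$. For $k=M$, we finish as in B.3.

**Pruning.** For $k<M$, let $\mathcal U$ be the direction space of $\mathcal A_{k-1}\times\mathbb R^{d_k}$. Define quadratic forms on $\mathcal U$ by
$$\hat\Sigma(v)=\hat P\langle v,X^{[k]}\rangle^2,\qquad Q(v)=\varepsilon\|v\|_2^2+\min_q\hat P\big[z_{v,q}^2+\varepsilon\|q_t\|_2^2\big],$$
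where the completion $q$ has no norm constraint. The form $Q$ is positive definite and is computed by a Schur complement. Simultaneous diagonalization gives $\mathcal U=E\oplus E'$, orthogonal for both forms, with $\hat\Sigma\ge\beta_kQ$ on $E$ and $\hat\Sigma\le\beta_kQ$ on $E'$. Set $\mathcal A_k=\hat g+E$.

**Accuracy.** Using the completion $q^*-\hat q$ and (5), we get $Q(g^*-\hat g)=O(\varepsilon)$. Let $v'$ be the $E'$-component of $g^*-\hat g$. Then $Q(v')=O(\varepsilon)$, so $\|v'\|_2=O(1)$ and $\hat\Sigma(v')=O(\beta_k\varepsilon)$. By (5) and (3), $g^*-v'\in\mathcal A_k$ is the required bounded and accurate prefix.

**Dimension.** Take $v\in E$ with $Q(v)=\varepsilon$, and let $q$ attain the minimum defining $Q(v)$. Then $\|v\|_2\le1$, the average of $\|q_t\|_2^2$ is at most $1$, and (5) gives $\bar P\min\{z_{v,q}^2,1\}=O(\varepsilon)$. By two applications of Markov's inequality, at least half of the times $t\in W_k$ have both $\|q_t\|_2\le2$ and $\mathbb E_{P_t}\min\{z_{v,q}^2,1\}=O(\varepsilon)$. At these times $|z_{v,q}|\le3\sqrt M$, so
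$$\|z_{v,q}(t,\cdot)\|_t^2=O(\varepsilon).\tag{9}$$

The constants in (5) and (9) do not depend on $\beta_k$, and $\hat\Sigma(v)\ge\beta_k\varepsilon$. For large enough $\beta_k$, (5) and (3) give
$$\hat\Sigma(v)/3\le\|\langle v,\cdot\rangle\|_t^2\le3\hat\Sigma(v)\qquad\text{for all }t\in W_k.$$
Let $\Pi_t(v)$ be the squared norm of the $L_2(P_t)$ projection of $\langle v,\cdot\rangle$ onto the linear functions of modalities $k+1,\dots,M$. This is a quadratic form of rank at most $Md_{k+1}$, and $\Pi_t\le3\hat\Sigma$ on $E$. At the times where (9) holds, $\Pi_t(v)\ge\hat\Sigma(v)/3-O(\varepsilon)\ge\hat\Sigma(v)/4$, again for large enough $\beta_k$.

By homogeneity, the average of $\Pi_t$ over $W_k$ is at least $\hat\Sigma/8$ on $E$. Taking traces in a $\hat\Sigma$-orthonormal basis of $E$ gives $\dim E\le24Md_{k+1}$. This closes the induction. We used $O(1)$ deviation events, so their total failure probability can be made at most $\delta/(2n)$. ∎

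## C Limitation

The fusion rule is fixed, and the constants may grow rapidly with the number of modalities. A factor $\sqrt{\log(1/R)}$ separates the upper and lower bounds. The lower bounds are worst-case over input distributions, and real-valued rules that violate Axiom 3 are not classified. The model is assumed to be well specified, with a label for every sample. Theorems 1 and 3 use different learners, and we claim computational efficiency only in Proposition 1.
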